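# Tight Makespan Bounds for Near-Shortest Unlabeled Multi-Agent Path Finding on Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

In unlabeled Multi-Agent Path Finding (MAPF) on a tree, the minimum number of moves $\mathit{OPT}$ has a simple formula, but plans that attain it can be slower than optimal by a factor linear in the size of the tree. We ask how much of this delay remains when a few extra moves are allowed. For every $0<\varepsilon\le 1$, we prove that every tree instance has a collision-free plan with at most $(1+\varepsilon)\mathit{OPT}$ moves and makespan less than $1+1/\varepsilon$ times optimal. Such a plan can be found in polynomial time, and the factor $1+1/\varepsilon$ cannot be lowered. More precisely, over tree instances of optimal makespan $M$, the worst-case ratio of the fewest moves under a deadline $H\ge 2M-1$ to $\mathit{OPT}$ is exactly $1+2\lfloor (M-1)/2\rfloor/(H-M+1)$. No such trade-off holds on cycles. For bipartite matchings in tree metrics, where there are no collisions, we obtain the tight trade-off between total and bottleneck length for every $\varepsilon>0$.

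## 1 Introduction

An instance of unlabeled MAPF on a tree consists of a tree $T=(V,E)$ with $n$ nodes, a set $S$ of $k$ *starts* and a set $G$ of $k$ *targets*. The two sets may overlap, and we assume $S\neq G$. At time $0$, one agent stands on each start. In *step* $t$, which leads from time $t$ to time $t+1$, each agent waits or *moves* to an adjacent node. Two agents may not occupy the same node at the same time or exchange places along an edge. An agent may enter a node that another is leaving.

A *plan* is a sequence of steps after which the agents occupy $G$. Its *makespan* is its number of steps, and its *length* is its number of moves. We write $M$ for the minimum makespan, $\mathit{OPT}$ for the minimum length, and $\mathit{OPT}_H$ for the minimum length of a plan of makespan at most $H$.

Root $T$ anywhere. Let $T_u$ be the subtree rooted at $u$, and let $d(u)=|G\cap T_u|-|S\cap T_u|$. Calvi, Le Bodic, McGuire and Lam (2026) prove that

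$$\mathit{OPT}=\sum_{u\in V}|d(u)|. \tag{1}$$

They also observe that a plan of minimum makespan may have to use an edge in both directions, which a shortest plan never does. This suggests a quantitative question. *If we accept $(1+\varepsilon)\mathit{OPT}$ moves, how close to $M$ can the makespan be?* For $\varepsilon=0$, we will see that the gap can be linear in $n$.

This paper shows that, for $0<\varepsilon\le1$, the answer is the factor $1+1/\varepsilon$, independently of $n$ and $k$ (Corollary 15). For instance, some plan is always within a factor $2$ of optimal in both objectives. This follows from an exact formula (Theorem 14): for all integers $M\ge1$ and $H\ge 2M-1$,

$$\sup\frac{\mathit{OPT}_H}{\mathit{OPT}}=1+\frac{2\lfloor (M-1)/2\rfloor}{H-M+1}, \tag{2}$$

where the supremum is over tree instances of optimal makespan $M$. We do not determine this supremum for deadlines below $2M-1$.

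Section 2 reviews related work, and Section 3 gives the lower bounds. Section 4 splits each agent into tokens and finds a short schedule for them. Section 5 turns this schedule into a collision-free plan and deduces the main results. Section 6 treats matchings, and Section 7 concludes.

## 2 Related Work

Calvi et al. (2026) schedule $\mathit{OPT}$ moves on a tree with makespan at most $n-k$. On general graphs, Yu and LaValle (2012) give a shortest plan of makespan at most $k-1$ plus the largest distance from a start to a target. They also show by example that length and makespan cannot always be minimized together. Neither makespan bound is relative to $M$.

Yu and LaValle (2013) reduce unlabeled MAPF to flows in a time-expanded network. This computes $M$ and $\mathit{OPT}_H$ for a given instance; see also the linear program of Khan and Durham (2026). These works do not bound $\mathit{OPT}_H/\mathit{OPT}$ in terms of $H/M$. With two classes of agents, both objectives become NP-hard on trees (Geft, 2026).

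Sending flow along fixed paths at a steady rate goes back to Ford and Fulkerson (1958). Fleischer and Skutella (2007) use this idea to approximate quickest transshipments within a factor $2+\varepsilon$, and our threshold $2M-1$ comes from the same averaging over time. Their cost guarantees refer to flows that meet a deadline, whereas ours refers to the optimum with no deadline. They also show that single-commodity flows over time need no storage at intermediate nodes. Our Lemma 12 is in that spirit, but must also handle agents resting on starts and targets. Its proof uses the alternating-path exchange from König's edge-colouring theorem.

Existence theorems for two simultaneous objectives are classical elsewhere. Khuller, Raghavachari and Young (1995) balance the weight of a spanning tree against distances from its root. Stein and Wein (1997) obtain factors $(1+\delta,1+1/\delta)$ for makespan and total completion time in machine scheduling, by truncating and concatenating schedules.

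## 3 Lower Bounds on the Length of Fast Plans

An agent that starts on a target can act as a relay: it leaves early, and another agent takes its place. Relays save time but cost moves.

**Theorem 1.** *Let $M,N\geq1$ be integers, with $N\ge2$ if $M$ is even, and let $h=\lfloor (M-1)/2\rfloor$. For every positive multiple $L$ of $N$, there is an instance on a tree of maximum degree at most 3 with optimal makespan $M$ and*

$$\mathit{OPT}=L+2h,\qquad \mathit{OPT}_{M+N-1}\ge (1+2h/N)L.$$

*Proof.* Take a path on nodes $0,\dots,L$. Let $X$ contain all these nodes if $M$ is odd, and those $i\not\equiv1\pmod N$ if $M$ is even. At each $i\in X$, attach a *tooth*, that is, a path of $h$ edges ending at a tip $v_i$. Every tip except $v_L$ is a start, and every tip except $v_0$ is a target. By (1), $\mathit{OPT}=L+2h$.

Consecutive elements of $X$ differ by at most $M-2h$. All agents can therefore climb their teeth together, advance to the next tooth and descend it, without collisions and within $M$ steps. The nearest target to $v_0$ is at distance $M$, so the optimal makespan is $M$.

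Consider a plan of makespan at most $M+N-1$. Set $i_0=0$, and let $v_{i_{j+1}}$ be the target reached by the agent from $v_{i_j}$. These tips are distinct, and the sequence ends at $v_L$. The agent from $v_{i_j}$ makes at least $2h+|i_{j+1}-i_j|$ moves. Hence $i_{j+1}-i_j\le N$ if $M$ is odd, and $i_{j+1}-i_j\le N+1$ if $M$ is even. In the even case, no node $jN+1$ belongs to $X$. In both cases, induction gives $i_j\le jN$. So the sequence involves at least $L/N$ agents, which together make at least $L+2hL/N$ moves. ∎

For $M=3$, this tree has $n=2L+2$ nodes. A plan of length exactly $\mathit{OPT}$ uses no inner tooth, so its makespan is at least $L+2=n/2+1$. This is the linear gap mentioned in the introduction.

The next result explains the restriction to trees.

**Theorem 2.** *Let $\Gamma$ be a connected graph with a cycle, and let $\alpha,\beta\ge1$. Some subdivision of $\Gamma$ has an instance in which no plan has both makespan at most $\alpha M$ and length at most $\beta\,\mathit{OPT}$.*

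*Proof.* Pick an edge $ab$ on a cycle. Subdivide the other edges so that the shortest $a$–$b$ path avoiding $ab$ has length $L>\alpha$. Replace $ab$ by a path $Q$ with more than $\beta L$ edges. Let $S=V(Q)\setminus\{b\}$ and $G=V(Q)\setminus\{a\}$. Shifting all agents along $Q$ gives $M=1$, and sending one agent the other way gives $\mathit{OPT}\le L$.

In a plan of makespan less than $L$, an agent that leaves $Q$ must return at the same end. Every edge of $Q$ separates $Q$ into a part with a surplus agent and a part with a surplus target, so every edge of $Q$ is used. ∎

## 4 Short Token Schedules on Trees

A *routing* is a set of $k$ simple directed paths that match the starts to the targets. Paths with no edges are allowed. Throughout this section, fix integers $D,N\ge1$ and a routing whose paths have at most $D$ edges each. Put

$$H=D+N-1,\qquad \kappa=2\lfloor (D-1)/2\rfloor .$$

A *lane* is a pair consisting of a path of the routing and one of its edges, directed along the path. A *token move* is a pair consisting of a lane and an integer $t$. It leaves the tail of the lane at time $t$ and arrives at the head at time $t+1$. A *schedule* is a finite set of token moves. In particular, each lane carries at most one token per step.

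Each start produces one token at each of the times $0,\dots,N-1$, and each target consumes one at each of the times $D,\dots,H$. Define the *ramp*

$$r_a(t)=\big|\{j\in\mathbb Z : a\le j\le a+N-1,\ j\le t\}\big|.$$

The *stock* of a node $v$ at time $t\in\mathbb Z$ is

$$[v\in S]\,r_0(t)-[v\in G]\,r_D(t)+\#\{\text{arrivals at }v\text{ by time }t\}-\#\{\text{departures from }v\text{ by time }t\}.$$

A schedule is *valid* if no stock is ever negative. Inequalities between functions of time are pointwise.

Sending $N$ tokens along every path gives a valid schedule, but it may be very long. We will find one with at most $(N+\kappa)\mathit{OPT}$ token moves. The idea is to pair opposite lanes on each edge. An unpaired lane carries $N$ tokens, which leaves $\kappa$ moves of credit. A pair of lanes carries only a temporary loan of tokens, and the credit pays for these loans.

### 4.1 Algorithm Description

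The *items* are the starts, the targets and the lanes. A node of $S\cap G$ gives two items. A *bundle at $v$* is a set of items inside $T_v$, with at most two *ports*: at most one *outlet* and at most one *inlet*. Each port refers to a path containing $v$. Informally, the path of the outlet comes out of the bundle at $v$, and the path of the inlet goes into it. The *time* of a port is the distance from the start of its path to $v$, an integer in $[0,D]$.

Algorithm 1 is called on the root. It groups the items into bundles and *marks* the unpaired lanes.

> **Algorithm 1:** $\mathit{bundle}(v)$
>
> 1. Call $\mathit{bundle}(w)$ for each child $w$ of $v$. This lifts some bundles to $v$.
> 2. If $v\in S$, make that start a new bundle, with an outlet for the path beginning at $v$. If $v\in G$, make that target a new bundle, with an inlet for the path ending at $v$.
> 3. **Join.** For each path whose highest node is $v$, unite the bundle holding its outlet with the bundle holding its inlet, and delete these two ports. The two bundles may coincide.
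> 4. **Pair.** While some bundle has only an outlet and another has only an inlet, unite them, keeping both ports.
> 5. **Lift.** Set aside the bundles without ports. Move every other bundle, with its ports, to the parent $u$ of $v$. For each port, add to the bundle the lane of that port's path on the edge $uv$. If the bundle has only one port, mark the new lane.

**Lemma 3.** *Algorithm 1 is well defined. A lift raises the time of an outlet by 1 and lowers the time of an inlet by 1. The bundles set aside partition the items, and exactly $\mathit{OPT}$ lanes are marked.*

*Proof.* By induction from the leaves, the ports after Line 2 are as follows. A path has one outlet if it begins at $v$ or reaches $v$ from a child. It has one inlet if it ends at $v$ or continues from $v$ to a child. It has both exactly when $v$ is its highest node.

After Line 3, the outlets therefore correspond to the paths going from $v$ to its parent, and the inlets to the paths going from the parent to $v$. This gives the induction step and the claim about times. It also shows that each lane is added once, and that no port remains at the root. The number of inlets minus the number of outlets is $d(v)$, so exactly $|d(v)|$ bundles have a single port after Line 4. Now apply (1). ∎

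### 4.2 Loans and Prices

A *window* is an interval $I=[p,q]$ with integers $0\le p\le q\le D$. Its *margin* and *skew* are

$$\rho(I)=\min(p,D-q),\qquad \sigma(I)=|p+q-D|.$$

For an integer $m\ge0$, define the *loan* of $m$ tokens over $I$, and its *price*, by

$$\ell_{I,m}=\min(m,\ r_p-r_q),\qquad \pi(I,m)=2\rho(I)\,m-\kappa\,\sigma(I).$$

The first term of the price accounts for fetching and returning the tokens. The second records unspent credit.

**Lemma 4.** *Let $I=[p,q]$ be a window.*

*(a) We have $\ell_{I,0}=0$ and $\pi(I,0)\le0$. For all $m$, we have $\pi(I,m)\ge-\kappa(p+D-q)$.*

*(b) If $[a,b]\subseteq I$ is a window, then $\ell_{I,b-a}\ge r_a-r_b$ and $\pi(I,b-a)\le\kappa(b-a)$.*

*(c) If $m\le\min(N,q-p)$, then $\ell_{I,m}$ starts at $0$, rises by one at each of the times $p,\dots,p+m-1$, and falls by one at each of the times $q+N-m,\dots,q+N-1$. Lowering a larger $m$ to $\min(N,q-p)$ leaves the loan unchanged and does not raise its price.*

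*Proof.* The claims about loans follow from

$$r_p(t)-r_q(t)=\max\big(0,\ \min(t-p+1,\ q+N-1-t,\ N,\ q-p)\big).$$

For the prices, note that $\rho(I)\geq0$ and $0\le\sigma(I)\le p+(D-q)$. If $p<q$, then $2\rho(I)\le D-1$, and hence $2\rho(I)\le\kappa$. ∎

**Lemma 5 (Merging).** *Let $I_1,I_2$ be intersecting windows with union $I$. For every $m$ there are $m_1,m_2$ such that*

$$\ell_{I_1,m_1}+\ell_{I_2,m_2}\ge\ell_{I,m},\qquad \pi(I_1,m_1)+\pi(I_2,m_2)\le\pi(I,m).$$

*Proof.* Let $I=[p,q]$, and suppose first that $p+q\le D$. Name the windows so that $I_1=[p,q_1]$, and set $m_1=m$ and $m_2=q-q_1$. Then $\rho(I_1)=\rho(I)=p$ and $\sigma(I_1)=\sigma(I)+m_2$, so

$$\pi(I_1,m_1)=\pi(I,m)-\kappa m_2.$$

Either $m_2=0$ or $[q_1,q]\subseteq I_2$. By Lemma 4(a) and (b), $\pi(I_2,m_2)\le\kappa m_2$ and $\ell_{I_2,m_2}\ge r_{q_1}-r_q$. Finally, $\ell_{I,m}\le\ell_{I_1,m}+(r_{q_1}-r_q)$.

If $p+q>D$, the same argument applies with $I_1=[p_1,q]$ and $m_2=p_1-p$. ∎

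**Lemma 6 (Splitting).** *Cut a window $I=[p,q]$ at an integer $z\in I$ into $I_1=[p,z]$ and $I_2=[z,q]$. For all $m_1,m_2$,*

$$\ell_{I,m_1+m_2}\ge\ell_{I_1,m_1}+\ell_{I_2,m_2},\qquad \pi(I,m_1+m_2)\le\pi(I_1,m_1)+\pi(I_2,m_2)+\kappa D.$$

*Proof.* The sum of the two smaller loans is at most $m_1+m_2$ and at most $r_p-r_q$. For the prices, $\rho(I)\le\min(\rho(I_1),\rho(I_2))$ and

$$\sigma(I_1)+\sigma(I_2)=\max\big(|(p+q-D)+(2z-D)|,\ q-p\big)\le\sigma(I)+D.\qquad ∎$$

### 4.3 Algorithm Correctness

Let $R$ be a function of time and $C$ an integer. A bundle at $v$ *offers* $(R,C)$ if there is a schedule on its lanes with the following properties, where stocks count only the starts and targets of the bundle.

- The stock of $v$ is at least $R$, and all other stocks are nonnegative.
- There are at most $(N+\kappa)\mu+C$ token moves, where $\mu$ is the number of marked lanes in the bundle.

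An offer remains true if $R$ is lowered or $C$ is raised. Offers of disjoint bundles at the same node add up to an offer of their union.

Write $x$ for the time of a bundle's inlet and $y$ for the time of its outlet. A bundle is *sound* if it is of at least one of the following types.

- **Closed:** it has no ports and offers $(0,0)$.
- **Sender:** it has only an outlet and offers $(r_a,-\kappa a)$ for some integer $0\le a\le y$.
- **Receiver:** it has only an inlet and offers $(-r_b,-\kappa(D-b))$ for some integer $x\le b\le D$.
- **Idle:** it has both ports, $x\le y$, and it offers $(0,0)$.
- **Lender:** it has both ports, $y\le x$, and for *some* window $I\supseteq[y,x]$ it offers $(\ell_{I,m},\pi(I,m))$ for *every* $m$.
- **Borrower:** it has both ports, $x<y$, and for *every* window $I\supseteq[x,y]$ it offers $(-\ell_{I,m},-\pi(I,m)-\kappa D)$ for *some* $m$.

Every lender offers $(0,0)$, by taking $m=0$. The extra credit $\kappa D$ of a borrower pays for one use of Lemma 6.

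The bundles created on Line 2 are a sender with $a=0$ and a receiver with $b=D$. We now show that pairing, joining and lifting preserve soundness.

**Lemma 7.** *Pairing a sender with a receiver gives a sound bundle.*

*Proof.* The union offers $(r_a-r_b,\ -\kappa(a+D-b))$.

If $a\le b$, let $I=[a,b]$. By Lemma 4(a), the union offers $(\ell_{I,m},\pi(I,m))$ for every $m$. It is a lender if $y\le x$, and idle otherwise.

If $a>b$, then $x\le b<a\le y$. Given a window $I\supseteq[x,y]$, take $m=a-b$. Lemma 4(b) gives $r_a-r_b\ge-\ell_{I,m}$ and $-\kappa m-\kappa D\le-\pi(I,m)-\kappa D$. The union is a borrower. ∎

**Lemma 8.** *A join of sound bundles gives a sound bundle.*

*Proof.* Let $A$ hold the outlet to be deleted and $B$ the inlet. These ports have the same time $z$. If $A=B$, this bundle is idle or a lender, so it offers $(0,0)$ and becomes closed.

Suppose $A\ne B$. Write $x$ for the inlet time of $A$ and $y$ for the outlet time of $B$, when these ports exist.

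*Case 1: one bundle is idle.* The union has every offer of the other bundle. Compared with that bundle, its inlet time is no larger and its outlet time is no smaller. Such a change preserves each type, except that a lender may become idle.

*Case 2: $A$ is a sender and $B$ is a receiver.* Here $a\le z\le b$, so $r_a-r_b\ge0$ and the union is closed.

*Case 3: $A$ is a sender and $B$ is a lender or a borrower.* Suppose $B$ is a lender with window $I=[p,q]\supseteq[y,z]$. If $a\le p$, use its offer $(0,0)$. Otherwise $[p,a]\subseteq I$, and we take $m=a-p$. By Lemma 4(b), the union offers $(r_p,-\kappa p)$.

Suppose $B$ is a borrower. Use the window $I=[a,y]\supseteq[z,y]$. Then $r_a-\ell_{I,m}\ge r_y$, and Lemma 4(a) gives

$$-\kappa a-\pi(I,m)-\kappa D\le-\kappa y.$$

In each case the union is a sender.

*Case 4: $B$ is a receiver and $A$ is a lender or a borrower.* Suppose $A$ is a lender with window $I=[p,q]\supseteq[z,x]$. If $b\ge q$, use its offer $(0,0)$. Otherwise $[b,q]\subseteq I$, and with $m=q-b$ the union offers $(-r_q,-\kappa(D-q))$.

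If $A$ is a borrower, use the window $[x,b]$. By Lemma 4(a), the union offers $(-r_x,-\kappa(D-x))$. In each case the union is a receiver.

*Case 5: both are lenders.* Here $y\le z\le x$. Both windows contain $z$, and together they cover $[y,x]$. By Lemma 5, the union is a lender.

*Case 6: both are borrowers.* Here $x<z<y$. Given $I\supseteq[x,y]$, cut it at $z$ into $I_1,I_2$. Apply the offers of $A$ and $B$ to these windows, obtaining amounts $m_1,m_2$. The union offers

$$\big(-\ell_{I_1,m_1}-\ell_{I_2,m_2},\ \ -\pi(I_1,m_1)-\pi(I_2,m_2)-2\kappa D\big).$$

By Lemma 6, it is a borrower, with $m=m_1+m_2$.

*Case 7: one is a lender and the other a borrower.* Let $J$ be the lender's window. Let $s$ and $s'$ be the times of the surviving ports of the lender and the borrower, respectively. Then $\{s,s'\}=\{x,y\}$ and $s,z\in J$.

Suppose $y\le x$. If $A$ is the borrower, then $s\le s'<z$. If $B$ is the borrower, then $z<s'\le s$. Either way, we can cut $J$ at $s'$ into a window $J_1\supseteq[y,x]$ and a window $J_2$ containing $s'$ and $z$. Let $m_2$ be the borrower's amount for $J_2$. For every $m_1$, the union offers

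$$\big(\ell_{J,m_1+m_2}-\ell_{J_2,m_2},\ \ \pi(J,m_1+m_2)-\pi(J_2,m_2)-\kappa D\big).$$

By Lemma 6, it offers $(\ell_{J_1,m_1},\pi(J_1,m_1))$, so it is a lender.

Suppose instead that $x<y$, and let $I\supseteq[x,y]$ be a window. The windows $I$ and $J$ both contain $s$, and $K=I\cup J$ contains $s'$ and $z$. Let $m$ be the borrower's amount for $K$. Lemma 5 gives amounts $m_1$ for $I$ and $m_2$ for $J$. The union offers

$$\big(\ell_{J,m_2}-\ell_{K,m},\ \ \pi(J,m_2)-\pi(K,m)-\kappa D\big),$$

and hence $(-\ell_{I,m_1},-\pi(I,m_1)-\kappa D)$. It is a borrower. ∎

**Lemma 9.** *Lifting a sound bundle from $v$ to its parent $u$ gives a sound bundle.*

*Proof.* In each case we extend a schedule of the old bundle, using only the new lanes, so that the stock of $v$ is nonnegative.

*Sender.* Add $N$ token moves leaving $v$ at times $a,\dots,a+N-1$. The stock of $u$ is $r_{a+1}$. The new lane is marked, so $C$ changes by $N-(N+\kappa)=-\kappa$. We obtain a sender with parameter $a+1$.

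*Receiver.* Add $N$ token moves arriving at $v$ at times $b,\dots,b+N-1$. In the same way, we obtain a receiver with parameter $b-1$.

*Idle, or lender with $x-1\le y+1$.* Use the offer $(0,0)$ and add nothing. The new bundle is idle.

*Lender with $y+1<x-1$.* Let $I=[p,q]$ be its window, and put $I'=[p+1,q-1]\supseteq[y+1,x-1]$. By Lemma 4(c), it suffices to treat $m\le\min(N,q-p-2)$. Start from the offer $(\ell_{I,m},\pi(I,m))$. Add a token move leaving $v$ whenever $\ell_{I,m}$ rises, and one arriving at $v$ whenever it falls. The stock of $v$ drops by $\ell_{I,m}$, and the stock of $u$ is $\ell_{I',m}$. We added $2m$ token moves, and $\pi(I',m)=\pi(I,m)+2m$. The new bundle is a lender with window $I'$.

*Borrower.* Write a given window $I'\supseteq[x-1,y+1]$ as $[p-1,q+1]$. Take the old offer for $I=[p,q]$. By Lemma 4(c), we may assume that its amount satisfies $m\le\min(N,q-p)$. Add a token move arriving at $v$ whenever $\ell_{I,m}$ rises, and one leaving $v$ whenever it falls. The stock of $v$ grows by $\ell_{I,m}$, and the stock of $u$ is $-\ell_{I',m}$. Since $-\pi(I,m)+2m=-\pi(I',m)$, the new bundle is a borrower. ∎

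**Theorem 10.** *There is a valid schedule with at most $(N+\kappa)\mathit{OPT}$ token moves. All of them take place in steps $0,\dots,H-1$, and all stocks are zero at time $H$.*

*Proof.* By Lemmas 7–9, every bundle that is set aside offers $(0,0)$. By Lemma 3, the union of the corresponding schedules is valid and has the stated size.

The sum of all stocks at time $t$ is $k(r_0(t)-r_D(t))$ minus the number of token moves in step $t$. This sum is nonnegative, and $r_0(t)=r_D(t)$ when $t<0$ or $t\ge H$. The remaining claims follow. ∎

## 5 Near-Shortest Collision-Free Plans

### 5.1 From Tokens to Agents

We pass through a model in which any number of agents may wait at a node. Consider numbers $f_t(u,v)\ge0$, for $0\le t<H$ and ordered pairs of adjacent nodes. Define

$$\mathit{in}_0(v)=[v\in S],\qquad \mathit{in}_{t+1}(v)=\sum_u f_t(u,v),$$

$$\mathit{out}_H(v)=[v\in G],\qquad \mathit{out}_t(v)=\sum_u f_t(v,u).$$

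Let $w_t(v)=\sum_{j=0}^t(\mathit{in}_j(v)-\mathit{out}_j(v))$ be the amount waiting at $v$ during step $t$, with $w_{-1}(v)=0$. We call $f$ a *relaxed plan of horizon $H$* if, for all $v$ and $t$,

$$\mathit{in}_t(v)\le1,\qquad \mathit{out}_t(v)\le1,\qquad w_t(v)\ge0,\qquad w_H(v)=0.$$

Its *length* is the sum of all $f_t(u,v)$.

**Lemma 11.** *If a relaxed plan of horizon $H$ exists, then one of minimum length is integral.*

*Proof.* For each $v\in V$ and $0\le t\le H$, create nodes and arcs $(v,t)^{\rm in}\to(v,t)\to(v,t)^{\rm out}$, where both arcs have capacity 1. Add uncapacitated arcs $(v,t)\to(v,t+1)$, and arcs $(u,t)^{\rm out}\to(v,t+1)^{\rm in}$ for adjacent $u,v$. The last kind has cost 1, and all other arcs have cost 0. Put a unit supply at $(v,0)^{\rm in}$ for $v\in S$, and a unit demand at $(v,H)^{\rm out}$ for $v\in G$. Relaxed plans are exactly the feasible flows, so integrality of minimum-cost flows applies. ∎

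**Lemma 12.** *On a tree, if there is a relaxed plan of horizon $H$, then there is a plan of makespan at most $H$ and no greater length.*

*Proof.* Among the integral relaxed plans of minimum length, choose one that maximizes

$$\Phi=\sum_v \operatorname{depth}(v)\sum_t w_t(v).$$

It has no opposite moves on one edge in one step, since both could be deleted. The number of agents on $v$ at time $t$ is

$$o_t(v)=w_{t-1}(v)+\mathit{in}_t(v)=w_t(v)+\mathit{out}_t(v).$$

It suffices to prove that $o_t(v)\le1$ everywhere. Suppose that $o_t(v)\ge2$.

Let $\tau\le t$ be the latest time with $\mathit{in}_\tau(v)=1$, and let $\delta\ge t$ be the earliest time with $\mathit{out}_\delta(v)=1$. There are at least two times $j\le t$ with $\mathit{in}_j(v)=1$, and at least two times $j\geq t$ with $\mathit{out}_j(v)=1$. So $\tau\ge1$ and $\delta\le H-1$, and both events are moves. By the choice of these times, $o_j(v)\ge2$ for $\tau\le j\le\delta$. Hence $w_j(v)\ge1$ for $\tau-1\le j\le\delta$.

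If the two moves used the same edge, we could delete both and let an agent wait at the other end, obtaining a shorter relaxed plan. So one of them uses an edge to a child of $v$. Reversing time, and exchanging $S$ with $G$, preserves length and $\Phi$. We may therefore assume that the departure at time $\delta$ goes to a child $v_1$.

Let $\gamma<\delta$ be the latest time with $\mathit{out}_\gamma(v)=0$, where $\mathit{out}_{-1}(v)=0$. For $\gamma<j<\delta$, we have

$$w_{j-1}(v)=w_j(v)+1-\mathit{in}_j(v)\ge w_j(v).$$

Thus $w_j(v)\ge1$ for $\gamma\le j<\delta$. In particular, $\gamma\ge0$.

Starting with $v_0=v$, follow the alternating sequence of moves

$$v_0\to v_1\text{ in step }\delta,\qquad v_2\to v_1\text{ in step }\gamma,\qquad v_2\to v_3\text{ in step }\delta,\qquad\dots$$

for as long as possible. We have $v_2\ne v_0$ because $\mathit{out}_\gamma(v_0)=0$. If $i\ge2$ were the first index with $v_{i+1}=v_{i-1}$, then $v_{i-1}$ would have two arrivals or two departures in one step. So the sequence never backtracks. Since $v_1$ is a child of $v_0$, it descends the tree and ends at some $v_e$ with $e\ge1$.

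Exchange the steps $\gamma$ and $\delta$ on all these moves.

- At $v_0$, a departure is advanced to the free time $\gamma$. This lowers $w_j(v_0)$ by 1 for $\gamma\le j<\delta$, which keeps it nonnegative.
- At $v_1,\dots,v_{e-1}$, the functions $\mathit{in}$ and $\mathit{out}$ do not change.
- At $v_e$, an arrival is advanced or a departure is delayed. Its new time is free, since the sequence could not be extended. This raises $\delta-\gamma$ of the values $w_j(v_e)$ by 1.

The result is an integral relaxed plan of the same length, and $\Phi$ has grown by $e(\delta-\gamma)>0$. This is a contradiction. ∎

**Theorem 13.** *Let $D,N\geq1$ be integers. Suppose a tree instance has a routing in which every path has at most $D$ edges, and every node is entered by at most $N$ lanes and left by at most $N$ lanes. Then*

$$\mathit{OPT}_{D+N-1}\le\Big(1+\frac{2\lfloor (D-1)/2\rfloor}{N}\Big)\mathit{OPT}.$$

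*Proof.* Take the schedule of Theorem 10. Let $f_t(u,v)$ be the number of its token moves from $u$ to $v$ in step $t$, divided by $N$. Each lane carries at most one token per step, so $\mathit{in}_t(v)\le1$ and $\mathit{out}_t(v)\le1$. For $0\le t<H$, the quantity $Nw_t(v)$ is at least the stock of $v$, because $r_0\le N$ and $r_D\ge0$. At $t=H$ it equals the stock, which is zero. So $f$ is a relaxed plan of length at most $(1+\kappa/N)\mathit{OPT}$. Apply Lemma 12. ∎

### 5.2 Optimality of the Trade-off

**Theorem 14.** *For every tree instance and every integer $H\ge M+\min(M,k)-1$,*

$$\mathit{OPT}_H\le\Big(1+\frac{2\lfloor (M-1)/2\rfloor}{H-M+1}\Big)\mathit{OPT}.$$

*For all integers $M\ge1$ and $H\ge2M-1$, this factor is best possible. That is, (2) holds.*

*Proof.* Take a plan of makespan $M$, and route each agent along the tree path from its start to its final node. In the plan, the agent traverses every edge of this path in the forward direction. So each path has at most $M$ edges, and distinct lanes correspond to distinct moves of the plan.

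At most one agent enters a node in each step, so at most $M$ lanes enter it. Since the paths are simple, at most $k$ lanes enter it. The same bounds hold for lanes leaving a node. Apply Theorem 13 with $D=M$ and $N=H-M+1$.

If $H\ge2M-1$, then $N\ge M$, so Theorem 1 applies. Letting $L\to\infty$ there gives (2). ∎

**Corollary 15.** *Let $0<\varepsilon\le1$. Every tree instance has a plan of length at most $(1+\varepsilon)\mathit{OPT}$ and makespan less than $(1+1/\varepsilon)M$. The factor $1+1/\varepsilon$ cannot be replaced by a smaller constant, even on trees of maximum degree 3.*

*Proof.* Let $N=\lfloor M/\varepsilon\rfloor$. Then $N\ge M$ and $N>M/\varepsilon-1\ge(M-1)/\varepsilon$. Apply Theorem 14 with $H=M+N-1$.

Conversely, let $1\le\alpha<1+1/\varepsilon$. For odd $M$, put $N=\lfloor\alpha M\rfloor-M+1$. Since $\varepsilon(\alpha-1)<1$, we have $(M-1)/N>\varepsilon$ when $M$ is large. For large $L$, Theorem 1 then gives an instance in which every plan of makespan at most $\alpha M$ is longer than $(1+\varepsilon)\mathit{OPT}$. ∎

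### 5.3 Complexity

The bundles are needed only for the analysis. One can compute $M$, and then a shortest plan of makespan at most $H$, by flows in the time-expanded network of Yu and LaValle (2013), charging 1 for a move and 0 for a wait. On a tree this network has $O(nH)$ arcs. Deleting steps without moves shows that we never need $H>\mathit{OPT}$, and $\mathit{OPT}\le kn$ by (1). The plans of Theorem 14 and Corollary 15 can therefore be found in time polynomial in $n$.

## 6 Application to Matchings in Tree Metrics

Theorem 10 holds for every $N\ge1$. The lower bound on $N$ was needed only to avoid collisions, so without collisions we obtain the trade-off for every $\varepsilon$.

**Theorem 16.** *Consider $k$ red and $k$ blue points in a finite tree with positive edge lengths. Among perfect red–blue matchings, let $W_1$ be the minimum total length and $W_\infty$ the minimum length of the longest pair. For every $\varepsilon>0$, some perfect red–blue matching has total length at most $(1+\varepsilon)W_1$ and all pairs of length at most $(1+1/\varepsilon)W_\infty$. The factor $1+1/\varepsilon$ is best possible.*

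*Proof.* There are finitely many matchings, so the statement is preserved under limits of the distances. By attaching short pendant edges and perturbing, we may assume that the points are distinct nodes and the lengths are rational. After scaling and subdividing, all edges have length 1. Take the red points as starts and the blue points as targets. Every matching crosses the edge above $u$ at least $|d(u)|$ times, so $\mathit{OPT}\le W_1$.

Apply Theorem 10 to a routing with $D=W_\infty$, and take $N=\lfloor D/\varepsilon\rfloor+1$. Then $H\le(1+1/\varepsilon)D$ and $\kappa/N\le\varepsilon$. Since stocks are nonnegative and end at zero, the schedule decomposes into $kN$ token walks. Each has at most $H$ moves, $N$ of them begin at each start, and $N$ end at each target.

Their endpoints form an $N$-regular bipartite multigraph. By König's theorem, it splits into $N$ perfect matchings. The shortest has total length at most $(1+\kappa/N)\mathit{OPT}\le(1+\varepsilon)W_1$.

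The lower bound in Theorem 1 uses only the distances between matched starts and targets. Tightness therefore follows as in Corollary 15, for every $\varepsilon>0$. ∎

## 7 Conclusions

On trees, insisting on the minimum number of moves can cost a linear factor in makespan. Allowing a fraction $0<\varepsilon\le1$ of extra moves reduces the worst-case factor to exactly $1+1/\varepsilon$. In particular, the demand formula (1) gives the number of moves needed under any deadline $H\ge2M-1$ to within a factor 2.

For deadlines $M\le H<M+\min(M,k)-1$, we have no matching upper bound for collision-free plans. Theorem 10 still gives a short schedule there, but it may send more than $N$ tokens through a node in one step. It is open whether the inequality of Theorem 14 holds for every $H\ge M$. Another natural question is whether plans of length at most $(1+\varepsilon)\mathit{OPT}$ can always achieve a sum of costs within $O(1/\varepsilon)$ times optimal.
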